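# A One-Supermartingale Proof for Robust Selective Sampling

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We give a short proof of the main theorem of Dekel, Gentile and Sridharan [6, Theorem 1]. The theorem concerns an online classifier that sees a label only if it asks for it. The instances are chosen in the unit ball by an *adaptive adversary*, and the conditional mean of each binary label is a fixed linear function of the instance, of norm at most one. With high probability, and for all horizons at once, the theorem bounds both the regret of a margin-based sampler and its number of queries. We prove both bounds with the original query threshold, and the term $144\log(T/\delta)$ in the regret bound improves to $8\log(1/\delta)$. We restore one sign missing from the pseudocode of [6] and fix a convention for zero margins. Section 4 shows that the statement is false without either correction.

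The theorem strengthened results of [5] for oblivious adversaries. It is announced without proof in [6] and proved in [7, 8]. That proof first derives a square-loss regret inequality for recursive least squares, using identities of Azoury and Warmuth [4] and a projection lemma. It then relates square losses to estimation errors through the Freedman-type inequality of Kakade and Tewari [12], which requires a variance estimate and a union bound over time. Finally, it splits the classification regret into three parts and bounds each one.[^1] Related guarantees are known for modified samplers [13], and for a general-purpose sampler built on an online regression oracle and the eluder dimension [14]. The self-normalized bound of [1] is not a direct shortcut. It concerns the unprojected estimator, and charging each error to a confidence width costs an extra factor $\log|A_T|$ in the $1/\epsilon$ term of the regret.

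Our proof has one lemma. We add the current parameter error to the accumulated prediction error, subtract the data-dependent term of the query threshold, and show that the exponential of the result is a supermartingale. Checking this takes two expansions of a square and the moment generating function of one coin flip. Both bounds then follow from a single event. No regression regret bound, variance estimate, Freedman inequality or union bound is needed.

The ingredients have clear precedents. The use of a confidence interval to rule out unqueried errors, the charging of the remaining errors to clipped predictions, and the counting of queries by a determinant come from [7, 8]. Expanding the distance to the target over one step is the method of the Online Newton Step analysis [10], which [9] adapts to the projection used here. Controlling the noise by the prediction error itself underlies online-to-confidence-set conversions [2], and [3, 16] contain recent constructions of time-uniform confidence sets. Our contribution is to merge these steps into one potential for this algorithm. We do not treat the multiple teacher setting, for which [6] states no formal theorem.

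## 2 The Selective Sampler: setting, algorithm and bounds

Fix $\mathbf u\in\mathbb R^d$ with $\|\mathbf u\|\le1$. In round $t$ the adversary picks $\mathbf x_t$ with $\|\mathbf x_t\|\le 1$, possibly as a function of all earlier instances and labels. Put $\Delta_t=\mathbf u^\top\mathbf x_t\in[-1,1]$. Write $P_t$ and $E_t$ for probability and expectation given $\mathbf x_1,\dots,\mathbf x_t,y_1,\dots,y_{t-1}$. The label $y_t\in\{-1,+1\}$ satisfies $P_t(y_t=1)=(1+\Delta_t)/2$.

The learner predicts $\hat y_t$ and chooses $Z_t\in\{0,1\}$. It sees $y_t$ only when $Z_t=1$. With $\mathrm{sgn}(0)=+1$, the regret, the number of queries and the number of low-margin rounds are

$$R_T=\sum_{t=1}^T\Big(P_t(y_t\ne\hat y_t)-P_t\big(y_t\ne \mathrm{sgn}(\Delta_t)\big)\Big),\qquad N_T=\sum_{t=1}^TZ_t,\qquad T_\epsilon=\sum_{t=1}^T\mathbb 1\{|\Delta_t|\le\epsilon\}.$$

We write $\|\mathbf v\|_A^2=\mathbf v^\top A\mathbf v$, and $|A|$ for the determinant of $A$. For the matrices $A_t$ of Algorithm 1, let

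$$q_t=\mathbf x_t^\top A_{t-1}^{-1}\mathbf x_t,\qquad r_t=\mathbf x_t^\top A_t^{-1}\mathbf x_t,\qquad g(t)=\sum_{i=1}^tZ_ir_i .$$

---

**Algorithm 1** Selective Sampler [6], with parameter $\delta\in(0,1)$

Start from $\mathbf w_0=\mathbf 0$ and $A_0=I$. For $t=1,2,\dots$:

1. Compute $\hat\Delta_t=\mathbf w_{t-1}^\top\mathbf x_t$ and predict $\hat y_t=\mathrm{sgn}(\hat\Delta_t)$.
2. Set $\theta_t^2=q_t\big(1+4g(t-1)+36\log(t/\delta)\big)$ and $Z_t=\mathbb 1\{\hat\Delta_t^2\le\theta_t^2\}$.
3. If $Z_t=0$, keep $\mathbf w_t=\mathbf w_{t-1}$ and $A_t=A_{t-1}$.
4. If $Z_t=1$, query $y_t$. Let $c_t=\mathrm{sgn}(\hat\Delta_t)(|\hat\Delta_t|-1)/q_t$ if $|\hat\Delta_t|>1$, and $c_t=0$ otherwise. Set
$$\mathbf w'_{t-1}=\mathbf w_{t-1}-c_tA_{t-1}^{-1}\mathbf x_t,\qquad A_t=A_{t-1}+\mathbf x_t\mathbf x_t^\top,\qquad \mathbf w_t=A_t^{-1}(A_{t-1}\mathbf w'_{t-1}+y_t\mathbf x_t).$$

---

Let $p_t$ be $\hat\Delta_t$ clipped to $[-1,1]$. The coefficient $c_t$ is chosen so that $\mathbf x_t^\top\mathbf w'_{t-1}=p_t$ on query rounds.

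**Theorem 1.** *In the setting above, run Algorithm 1 with $\delta\in(0,1)$. With probability at least $1-\delta$, every $T\ge1$ satisfies*

$$R_T\le\inf_{\epsilon>0}\Big\{\epsilon\,T_\epsilon+\frac{2+8\log|A_T|+8\log(1/\delta)}{\epsilon}\Big\},$$

$$N_T\le\inf_{\epsilon>0}\Big\{T_\epsilon+\frac{8\log|A_T|\,\big(1+4\log|A_T|+36\log(T/\delta)\big)}{\epsilon^2}\Big\}.$$

This contains Theorem 1 of [6]. The regret bound there is the same, with $144\log(T/\delta)$ in place of $8\log(1/\delta)$. The numerator in our query bound is $O\big(\log|A_T|\log(T/\delta)+\log^2|A_T|\big)$, as stated there. The AM–GM inequality for the eigenvalues of $A_T$ gives

$$\log|A_T|\le d\log(1+N_T/d)\le 1+d\log T,$$

so the two numerators are also $O\big(d\log T+\log(T/\delta)\big)$ and $O\big(d^2\log^2(T/\delta)\big)$.[^2]

## 3 The analysis: potential, regret and queries

Define

$$\Phi_t=\|\mathbf w_t-\mathbf u\|_{A_t}^2+\frac12\sum_{i=1}^tZ_i(p_i-\Delta_i)^2-4g(t).$$

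The first term will justify the query threshold, and the second will pay for the regret.

**Lemma 2.** *With probability at least $1-\delta$, we have $\Phi_t\le1+4\log(1/\delta)$ for all $t\ge0$.*

*Proof.* We show that $e^{\Phi_t/4}$ is a supermartingale. If $Z_t=0$ then $\Phi_t=\Phi_{t-1}$, so suppose $Z_t=1$. Put $\mathbf v=\mathbf w'_{t-1}-\mathbf u$ and $a=\mathbf v^\top\mathbf x_t=p_t-\Delta_t$. Since $A_{t-1}\mathbf w'_{t-1}=A_t\mathbf w'_{t-1}-p_t\mathbf x_t$, step 4 reads

$$\mathbf w_{t-1}-\mathbf u=\mathbf v+c_tA_{t-1}^{-1}\mathbf x_t,\qquad \mathbf w_t-\mathbf u=\mathbf v+(y_t-p_t)A_t^{-1}\mathbf x_t .$$

Expanding the two squares gives

$$\begin{aligned}\|\mathbf w_{t-1}-\mathbf u\|^2_{A_{t-1}}&=\|\mathbf v\|^2_{A_{t-1}}+2c_ta+c_t^2q_t,\\ \|\mathbf w_t-\mathbf u\|^2_{A_t}&=\|\mathbf v\|^2_{A_{t-1}}+a^2+2a(y_t-p_t)+r_t(y_t-p_t)^2 .\end{aligned}$$

Here $c_ta\ge0$, because $c_t\neq0$ forces $p_t=\mathrm{sgn}(c_t)$, while $|\Delta_t|\le1$. Also $(y_t-p_t)^2\le4$. Subtracting the first line from the second, we obtain

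$$\Phi_t-\Phi_{t-1}\le \tfrac32a^2+2a(y_t-p_t)=2a(y_t-\Delta_t)-\tfrac12a^2. \tag{1}$$

Let $f(\lambda)=\log E_te^{\lambda y_t}=\log(\cosh\lambda+\Delta_t\sinh\lambda)$. Then $f(0)=0$, $f'(0)=\Delta_t$ and $f''=1-(f')^2\le1$. Hence $f(\lambda)\le\lambda\Delta_t+\lambda^2/2$ for all real $\lambda$, which is Hoeffding's lemma [11]. Both $Z_t$ and $a$ are determined before $y_t$ is drawn, so taking $\lambda=a/2$ and using (1) yields

$$E_t\,e^{(\Phi_t-\Phi_{t-1})/4}\le e^{f(\lambda)-\lambda\Delta_t-\lambda^2/2}\le1 .$$

Thus $M_t=e^{(\Phi_t-1)/4}$ is a positive supermartingale, and $M_0\le1$ because $\Phi_0=\|\mathbf u\|^2\le 1$. We finish with Ville's argument [15]. If $\tau$ is the first time that $M_t>1/\delta$, then $\mathbb P(\tau\le n)\le\delta\,\mathbb E M_{\min(\tau,n)}\le\delta$ for every $n$. Let $n\to\infty$. ∎

*Proof of Theorem 1.* On a query round, $|A_t|/|A_{t-1}|=1+q_t=1/(1-r_t)$ and $0\le q_t\le1$. So $r_t$ and $q_t/2$ are both at most $\log(|A_t|/|A_{t-1}|)$, and summing gives

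$$g(T)\le\log|A_T|,\qquad \sum_{t=1}^TZ_tq_t\le2\log|A_T|. \tag{2}$$

Now work on the event of Lemma 2, and take any $T\ge1$ and $\epsilon>0$. Keep only one of the two nonnegative terms of the potential at a time. The first, with Cauchy–Schwarz, gives for every $t\ge 1$

$$(\hat\Delta_t-\Delta_t)^2\le q_t\|\mathbf w_{t-1}-\mathbf u\|^2_{A_{t-1}}\le q_t\big(1+4g(t-1)+4\log(1/\delta)\big)\le\theta_t^2. \tag{3}$$

The second, with (2), gives

$$\sum_{t=1}^TZ_t(p_t-\Delta_t)^2\le2+8\log|A_T|+8\log(1/\delta). \tag{4}$$

*Regret.* Round $t$ contributes $|\Delta_t|$ to $R_T$ if $\hat y_t\ne\mathrm{sgn}(\Delta_t)$, and nothing otherwise. In the former case $\hat\Delta_t\Delta_t\le0$, so $|\hat\Delta_t|\le|\hat\Delta_t-\Delta_t|\le\theta_t$ by (3), and the round is queried. Clipping preserves signs, so also $\Delta_t^2\le(p_t-\Delta_t)^2$. Since $|\Delta_t|\le\Delta_t^2/\epsilon$ whenever $|\Delta_t|>\epsilon$,

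$$R_T\le\epsilon\,T_\epsilon+\frac1\epsilon\sum_{t=1}^TZ_t(p_t-\Delta_t)^2 ,$$

and (4) gives the first bound.

*Queries.* If $Z_t=1$ then $|\Delta_t|\le|\hat\Delta_t|+\theta_t\le2\theta_t$ by (3). A queried round that is not counted in $T_\epsilon$ therefore has $1\le4\theta_t^2/\epsilon^2$. Hence

$$N_T\le T_\epsilon+\frac{4}{\epsilon^2}\big(1+4g(T)+36\log(T/\delta)\big)\sum_{t=1}^TZ_tq_t ,$$

and (2) gives the second bound. ∎

The last inequality in (3) has room to spare. If $36\log(t/\delta)$ is replaced by $4\log(1/\delta)$ in the threshold, the same proof gives Theorem 1 with $4\log(1/\delta)$ in place of $36\log(T/\delta)$ in the query bound.

## 4 The printed statement: sign and ties

This section justifies the two corrections. It is not part of the proof of Theorem 1.

**The sign.** The pseudocode of [6] omits the factor $\mathrm{sgn}(\hat\Delta_t)$ in $c_t$. When $\hat\Delta_t<-1$, the printed step moves the margin away from $[-1,1]$. The version with the sign is the usual projection, as in [9, Figure 2].

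To see that the sign is needed, take $d=1$, $u=1/2$ and $\delta=1/T$ with $T$ large. Let $x_t=1/2$ for $t\le12$ and $x_t=1$ afterwards. Then $T_{1/5}=0$, so the claimed regret is $O(\log T)$. Follow the run of the printed algorithm in which every queried label is $-1$. The first twelve rounds are queried without projection, and they end with $A=4$ and $w=-3/2$. Each later query sets $w'=2w+1$, and the update then doubles $A(w+1)$. After $k$ such queries,

$$A=k+4,\qquad w=-1-\frac{2^{k+1}}{k+4}.$$

By the first inequality of (2), a further query up to time $T$ requires

$$\frac{4^{k+1}}{k+4}\le Aw^2\le1+4\log(k+4)+72\log T .$$

So this run makes $n=O(\log\log T)$ queries, and its probability is at least $4^{-n}>\delta$. Its weight stays negative, so its regret is at least $(T-12)/2$.

**Ties.** In [6] the regret of round $t$ is written $P_t(y_t\hat\Delta_t<0)-P_t(y_t\Delta_t<0)$. When $\Delta_t\ne0$ this is at most our summand, so Theorem 1 covers the literal definition whenever no margin is exactly zero. When $\Delta_t=0$, the literal definition credits the comparator with never erring on a fair coin, and the bound can fail.

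For example, take $d=1$, $u=0$, $x_1=1/2$ and $x_t=1$ afterwards. For all $t\ge1$ we have $|w_t|<1$ and $A_tw_t\in\frac12+\mathbb Z$, so $w_t\ne0$. The literal regret is therefore $(T-1)/2$ on every run, while the claimed bound at $\epsilon=T^{-1/2}$ is $O(\sqrt T\log(T/\delta))$.

[^1]: This outline of the proof in [7, 8] is from memory. Nothing in our proof depends on it.

[^2]: The $O(\cdot)$ forms have absolute constants once $T/\delta\ge2$, that is, except when $T=1$ and $\delta>1/2$. The explicit bounds of Theorem 1 have no such exception.
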